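\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\real}{\mathbb R}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\hSig}{\hat{\Sig}}
\newcommand{\tSig}{\tilde{\Sig}}
\renewcommand{\S}{\mathbf S}
\newcommand{\X}{\mathbf X}
\newcommand{\M}{\mathbf M}
\newcommand{\N}{\mathbf N}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\var}{var}

\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title{\bf Graph-Guided Banding Below the Edge-Counting Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
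\maketitle

\begin{abstract}
Graph-guided banding estimates a covariance matrix whose entries vanish beyond an unknown distance on a known graph. Its established squared Frobenius error is the number of permitted entries divided by the sample size $n$, times a logarithm. We show that this count can overstate the difficulty of the problem by a power of $n$, because it ignores positive semidefiniteness.

For every graph, and under the original assumptions, we replace the count by an index that is never larger and can be polynomially smaller. In expectation we also remove the logarithm. The resulting rate is exactly minimax for lattices, trees at fixed bandwidth, and triangle-free patterns, and for every graph when the spectrum is bounded. For jointly sub-Gaussian data, a second estimator attains the minimax rate on every graph whose girth exceeds three times the bandwidth, up to logarithms and a polynomial in the bandwidth. On such Ramanujan graphs with neighborhoods of size $D\ge n$, the error per variable falls from $D/n$ to $(D/n)^{1/3}+\sqrt D/n$, whereas every thresholding or tapering estimator incurs at least $\sqrt{D/n}$.
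\end{abstract}

\section{Introduction}

When variables outnumber observations, a covariance matrix can be estimated accurately only with the help of structure. Thresholding exploits zeros in unknown positions \citep{BLa,RLZ}, and banding exploits an ordering of the variables \citep{BLb,CZZ}. \citet{Bien} proposed an intermediate model. The $p$ variables are the vertices of a known {\em seed graph} $G$, with shortest-path distance $d$, and distant variables are uncorrelated.

\begin{defn}
A matrix $\Sig$ is {\bf $B$-banded} if $\Sig_{jk}=0$ whenever $d(j,k)>B$. We write $\cC_B$ for the set of $B$-banded positive semidefinite matrices with diagonal entries at most one, and $g_B=\{jk:1\le d(j,k)\le B\}$. A {\bf clique} is a set of vertices whose pairwise distances are at most $B$.
\end{defn}

The main result of \citet[Theorem 1]{Bien} concerns a convex estimator $\hSig$ that is not told the true bandwidth $B^*$. For data with sub-Gaussian marginals and covariance $\Sig^*\in\cC_{B^*}$, it gives
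\begin{equation}
\|\hSig-\Sig^*\|_F^2\lesssim\frac{(p+|g_{B^*}|)\,L}{n},\qquad L=\log(\max\{p,n\}),\label{eq:old}
\end{equation}
with probability at least $1-c/\max\{p,n\}$. The bound is nearly optimal for the path graph \citep[Theorem 7]{BBX}, and hence in the worst case over graphs. This leaves open what can be achieved on a given graph. The question matters most for the small-world graphs discussed by Bien, where $|g_B|$ is huge even for small $B$.

A star with $B=1$ shows what \eqref{eq:old} misses. The leaves are uncorrelated, so by Bessel's inequality their squared covariances with the center sum to at most one. Estimating them all by zero costs $O(1)$, while estimating them one at a time costs order $p/n$. We develop this observation in two ways.
\begin{enumerate}
\item {\bf Pruning entries.} On every graph, and under the same assumptions, $p+|g_{B^*}|$ in \eqref{eq:old} can be replaced by an index $\theta_n(B^*)\le p+|g_{B^*}|$ given by a semidefinite program. In expectation the factor $L$ disappears (Theorem \ref{thm:prune}). A lower bound valid for every graph (Theorem \ref{thm:lower}) shows that the result is sharp in many cases.
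\item {\bf Pruning directions.} On graphs without short cycles, we nearly attain that lower bound for jointly sub-Gaussian data, with no condition on degrees or expansion (Theorem \ref{thm:girth}). On Ramanujan graphs this gives a cube-root rate that no entrywise shrinkage method can match (Theorem \ref{thm:ram}).
\end{enumerate}
Sections \ref{sec:prune} and \ref{sec:spectral} present the two estimators, and Section \ref{sec:disc} describes what remains open. Proofs are in the appendices.

The closest earlier work is that of \citet{Bien}, together with \citet{BBX} and \citet{YB} for the path. \citet{CY12,CY16} obtain adaptive minimax rates for decaying covariances on paths and lattices by block thresholding, a device we also use. \citet{CDR} study likelihood methods for a known zero pattern. \citet{RT} give Frobenius oracle inequalities for thresholding. Combining such an inequality with our Lemma \ref{lem:prune} is another route to the rate in Theorem \ref{thm:prune}(b), but it retains the logarithm and cannot reach the rate in Theorem \ref{thm:ram}. We know of no earlier determination of the minimax risk on trees or expanders when neighborhoods are larger than the sample.

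\medskip
\noindent{\bf Notation:} For a set $g$ of entries, $\Sig_g$ is $\Sig$ with all other entries set to zero. For a set $A$ of vertices, $\Sig[A]$ is the principal submatrix, padded with zeros when convenient. We write $\Sig^-$ for the off-diagonal part, $\circ$ for the entrywise product, $\|\cdot\|$ for the operator or Euclidean norm, and $\S=n^{-1}\sum_i\X_i\X_i^T$. The constants $c$ and $C$, and those hidden in $\lesssim$, depend only on the constants $\kappa$, $\gamma$ and $x$ introduced below. We take $n\ge30$. When splitting the sample we assume that $30$ divides $n$, since discarding the remainder affects only constants.

\section{Graph-guided banding with pruned groups}
\label{sec:prune}

Let $\mathcal T_B$ be the set of $y\in\real^p$ for which some $B$-banded matrix $\mathbf W$ with diagonal $y$ satisfies $\mathbf W\succeq yy^T$. This compact convex subset of $[0,1]^p$ is the {\em theta body} of the graph joining vertices at distance greater than $B$ \citep{Lov,GLS}. Define
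\begin{equation}
\theta_n(B)=p+\max\Big\{\sum_{jk\in g_B}\min\{1,n\mathbf Y_{jk}\}:\ \mathbf Y\text{ is symmetric with all rows in }\mathcal T_B\Big\}.\label{eq:theta}
\end{equation}
Define $\nu_n(B)$ in the same way, with the simplex $\{y\ge0:\sum_ky_k\le1\}$ in place of $\mathcal T_B$. Taking $\mathbf W$ diagonal shows that the simplex lies in $\mathcal T_B$, so
$$
p\le\nu_n(B)\le\theta_n(B)\le p+|g_B|.
$$
By integrality of bipartite flows, $\nu_n(B)-p$ is the size of the largest subset of $g_B$ with at most $n$ entries in each row and column. The next lemma shows that these indices bound the number of entries worth estimating.

\begin{lem}\label{lem:prune}
There are symmetric sets $F_B,F_B'\subseteq g_B$, depending only on $G$, $B$ and $n$, such that every nonzero $\Sig\in\cC_B$ satisfies
$$
|F_B|+n\|\Sig_{g_B\setminus F_B}\|_F^2\le2\theta_n(B),\qquad
|F_B'|+n\|\Sig_{g_B\setminus F_B'}\|_F^2/\|\Sig\|\le2\nu_n(B).
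$$
\end{lem}
\begin{proof}
See Appendix \ref{app:lem}.
\end{proof}

For $l=0,\ldots,\lceil\log_2p\rceil$, put $f_l=2^lp$. Let $b_l$ and $b_l'$ be the largest bandwidths below $p$ with $\theta_n(b_l)\le f_l$ and $\nu_n(b_l')\le f_l$. The {\em pruned groups} are
$$
E_l=U_l\setminus U_{l-1},\qquad\text{where}\quad U_l=\bigcup_{m=0}^l(F_{b_m}\cup F'_{b_m'}),\quad U_{-1}=\emptyset.
$$
Note that $|E_l|\le4f_l$. Split the data into ten equal folds with sample covariance matrices $\S^{(1)},\ldots,\S^{(10)}$. Our first estimator keeps a group when five independent estimates of its squared norm are all large:
$$
\hSig_\lambda=\diag(\S)+\sum_l\S_{E_l}\,1\Big\{\min_{1\le r\le5}\big\langle\S^{(2r-1)}_{E_l},\S^{(2r)}_{E_l}\big\rangle>2\lambda f_l/n\Big\}.
$$
Voting across subsamples to raise confidence goes back at least to \citet{NY}.

\subsection{Computation}

The groups come from semidefinite programs of size polynomial in $p$ that do not involve the data. Given the groups, $\hSig_\lambda$ takes $O(np^2)$ operations. If a positive semidefinite estimate is wanted, projecting onto that cone does not increase the error.

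\subsection{Theory}

We use the two assumptions of \citet{Bien}, with the variance bound scaled to one and the tail condition in two-sided form. Fix $\kappa\ge2$ and $\gamma>0$.

\begin{ass}[marginal tails]\label{ass:marg}
The observations are i.i.d.\ copies of a centered vector $\X$ with covariance $\Sig^*$, and $\Sig^*_{jj}\le1$ and $\E\exp(X_j^2/\kappa^2)\le2$ for all $j$.
\end{ass}
\begin{ass}[dimension]\label{ass:dim}
$\log p\le\gamma n$.
\end{ass}

\subsubsection{Frobenius norm error}

\begin{thm}\label{thm:prune}
Let $G$ be any graph, let $\Sig^*\in\cC_{B^*}$, and suppose Assumption \ref{ass:marg} holds. Put
$$
s^*=\min\big\{\theta_n(B^*),\ \max\{1,\|\Sig^*\|\}\,\nu_n(B^*)\big\}\le p+|g_{B^*}|.
$$
\begin{enumerate}[(a)]
\item With $\lambda=1$, we have $\E\|\hSig_\lambda-\Sig^*\|_F^2\lesssim s^*/n$.
\item Under Assumption \ref{ass:dim}, with $\lambda=xL$ for a large enough constant $x$, we have $\|\hSig_\lambda-\Sig^*\|_F^2\lesssim s^*L/n$ with probability at least $1-c/\max\{p,n\}$.
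\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:prune}.
\end{proof}

For example, join each of $n$ hubs to each of $n^2$ other vertices, and take $B^*=1$. Then $p+|g_1|\asymp n^3$, while $\theta_n(1)\asymp n^2$ by \eqref{eq:bessel} below. The bound on the squared error per variable is $\log n$ in \eqref{eq:old} and $1/n$ in Theorem \ref{thm:prune}(a).

\subsubsection{Minimax lower bound}

Let $R_n(B)=\inf_{\hSig}\sup_{\Sig\in\cC_B}\E\|\hSig-\Sig\|_F^2$ be the minimax risk for $N(0,\Sig)$ data. We bound it from below by packing cliques in two ways.

\begin{defn}\label{def:psi}
Let $\psi_n(B)=\max\{\beta_n,\phi_n\}$, where:
\begin{itemize}
\item $\beta_n$ is the maximum of $\sum_{(a,a')\in\mathcal R}|C_a||C'_{a'}|$. Here $(C_a)$ and $(C'_{a'})$ are each a family of disjoint vertex sets, $C_a\cup C'_{a'}$ is a clique for $(a,a')\in\mathcal R$, and each $a$ and each $a'$ occurs in at most $n$ pairs.
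\item $\phi_n$ is the maximum of $\sum_a|C_a||K_a|$. Here the $C_a$ are disjoint, each $C_a\cup K_a$ is a clique, and each vertex lies in at most $n$ of the $K_a$.
\end{itemize}
\end{defn}

\begin{thm}\label{thm:lower}
Under Assumption \ref{ass:dim}, $R_n(B)\gtrsim\psi_n(B)/n$ for every $G$ and $B$. The minimax risk over $\{\Sig\in\cC_B:\|\Sig\|\le1\}$ is $\gtrsim\nu_n(B)/n$.
\end{thm}

Thus, when the spectrum is bounded, the minimax rate on every graph is exactly $\nu_n(B)/n$, and $\hSig_1$ attains it without knowing $B$. Without a spectral bound we have the following.

\begin{cor}\label{cor:sharp}
Under Assumption \ref{ass:dim}, $\theta_n(B)/(\chi n)\lesssim R_n(B)\lesssim\theta_n(B)/n$ in each of the following cases, where $\chi\ge1$:
\begin{enumerate}[(i)]
\item every ball of radius $B$ has at most $\chi n$ vertices;
\item every ball of radius $B$ is a union of $\chi$ cliques;
\item in the graph with edge set $g_B$, the neighbors of each vertex induce a $\chi$-colorable graph;
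\item $G$ is a forest and $\chi=B+1$.
\end{enumerate}
In cases (i) and (ii), the same bounds hold with $p+|g_B|$ in place of $\theta_n(B)$.
\end{cor}
\begin{proof}
See Appendix \ref{app:lower} for both results.
\end{proof}

\subsection{When counting entries is correct}

By (i) and (ii), counting entries gives the right rate when neighborhoods are no larger than the sample, and also on lattices of fixed dimension at every bandwidth. Cases (iii) and (iv) allow arbitrary degrees; case (iii) includes all triangle-free and all planar patterns. These cases do not settle expanders with large neighborhoods, where it turns out that discarding entries is not enough.

\section{Graph-guided banding with learned subspaces}
\label{sec:spectral}

If $G$ has no short cycles, distant branches of a neighborhood are uncorrelated. A variable cannot be well explained by many of them at once, and this limits the total variance carried by large eigenvalues of local submatrices. Our second estimator learns where that variance lies and then filters accordingly. We use a joint tail condition, which Gaussian data satisfy.

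\begin{ass}[joint tails]\label{ass:joint}
Assumption \ref{ass:marg} holds, and $\E\exp\{(v^T\X)^2/\kappa^2\}\le2$ whenever $v^T\X$ has unit variance.
\end{ass}

Split the data into thirds, with sample covariance matrices $\S',\S'',\S'''$. For a linear map $\Phi$ on $\real^{p\times p}$ and a centered law $P$ with covariance $\Sig$, the risk of $\Phi(\S'')$ is at most
$$
r(\Phi,P)=\|\Phi(\Sig)-\Sig\|_F^2+\tfrac3n\E_P\|\Phi(\X\X^T)\|_F^2.
$$
For each $B<p$, carry out the following steps.
\begin{enumerate}
\item Form $\hat\cC_B=\{\Sig\in\cC_B:\ \Sig[A]\preceq8\S'[A]+(x|A|L/n)I\text{ for all vertex sets }A\}$.
\item Choose $\hat\Phi_B$ to minimize, within $1/n$, the supremum of $r(\Phi,P)$ over laws $P$ that satisfy Assumption \ref{ass:joint} and have covariance in $\hat\cC_B$.
\item Let $\tSig_B$ be the Frobenius projection of $\hat\Phi_B(\S'')$ onto $\cC_B$.
\end{enumerate}
The estimator $\tSig$ is the candidate $\tSig_B$ closest to $\S'''$ in Frobenius norm.

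\subsection{Computation}

The steps are convex problems, but the first has exponentially many constraints and the second involves a class of laws. We do not claim a polynomial-time algorithm for $\tSig$. We use it to determine the attainable rate.

\subsection{Theory}

\subsubsection{Graphs without short cycles}

\begin{thm}\label{thm:girth}
Suppose $\Sig^*\in\cC_{B^*}$, the girth of $G$ exceeds $3B^*$, and Assumption \ref{ass:joint} holds. For a large enough constant $x$,
$$
\E\|\tSig-\Sig^*\|_F^2\lesssim(B^*+1)^9L^2\,\frac{\psi_n(B^*)}{n}.
$$
\end{thm}
\begin{proof}
See Appendix \ref{app:girth}.
\end{proof}

Together with Theorem \ref{thm:lower}, this identifies the minimax risk on every such graph as $\psi_n(B^*)/n$, up to the factor $(B^*+1)^9L^2$. The factor is polylogarithmic whenever $G$ has logarithmic diameter.

\subsubsection{A cube-root rate on small worlds}

A connected $(q+1)$-regular graph, $q\ge2$, is {\em Ramanujan} if all adjacency eigenvalues other than $\pm(q+1)$ lie in $[-2\sqrt q,2\sqrt q]$. Call an estimator an {\em entrywise shrinker} if each off-diagonal entry lies between $0$ and the corresponding entry of $\S$. The amount of shrinkage may depend on all the data. Thresholding and tapering of $\S$ are examples, as are $\hSig_\lambda$ and both estimators of \citet{Bien} applied to $\S$ without the eigenvalue constraint.

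\begin{thm}\label{thm:ram}
Let $G$ be a $(q+1)$-regular Ramanujan graph of girth greater than $3B$, where $B\ge2$. Suppose $D=q^B\ge n$ and Assumption \ref{ass:dim} holds. Then
$$
\frac1q\ \lesssim\ \frac{R_n(B)}{p\,\{(D/n)^{1/3}+\sqrt D/n\}}\ \lesssim\ (B+1)^{13}L^2,
$$
and $\tSig$ attains the upper bound under Assumption \ref{ass:joint}. Every entrywise shrinker has Gaussian risk $\gtrsim q^{-1}p\sqrt{D/n}$ at some $\Sig\in\cC_B$.
\end{thm}
\begin{proof}
See Appendix \ref{app:ram}.
\end{proof}

The graphs of \citet{LPS} have fixed degree and girth of order $\log p$, so $D$ may be a fixed power of $p$. Take $D\asymp n^2$ and ignore logarithms. Then \eqref{eq:old} gives $pn$, no entrywise shrinker does better than $pn^{1/2}$, and the minimax risk is $pn^{1/3}$.

\section{Discussion}
\label{sec:disc}

Once neighborhoods are larger than the sample, the arrangement of cliques matters as well as the number of permitted entries. Three questions remain. We have not determined the minimax rate for every graph when short cycles, large neighborhoods and an unbounded spectrum occur together. We do not know whether Theorem \ref{thm:girth} holds under marginal tail conditions alone. Finally, it would be useful to attain its rate with a fast algorithm.

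\appendix

\section{Proof of Lemma \ref{lem:prune}}
\label{app:lem}

The argument uses the duality between linear estimation and quadratic convex hulls, as in \citet{DLM}. We have $\min\{1,u\}=\min_{0\le z\le1}\{z+(1-z)u\}$. The minimax theorem therefore gives a symmetric $z\in[0,1]^{g_B}$ such that
$$
\sum_{jk\in g_B}\{z_{jk}+(1-z_{jk})n\mathbf Y_{jk}\}\le\theta_n(B)
$$
for all $\mathbf Y$ allowed in \eqref{eq:theta}. With $F_B=\{jk:z_{jk}\ge1/2\}$, it follows that $|F_B|+n\sum_{g_B\setminus F_B}\mathbf Y_{jk}\le2\theta_n(B)$.

Given $\Sig\in\cC_B$, raise its diagonal to one. Each column $v$ then satisfies $\Sig\succeq vv^T$. Hence $\mathbf W=\diag(v)\Sig\diag(v)$ certifies that $v\circ v\in\mathcal T_B$, and we may take $\mathbf Y=\Sig\circ\Sig$.

For $F_B'$, repeat the argument with the simplex and with $\mathbf Y=\Sig\circ\Sig/\|\Sig\|$ for the original $\Sig$. Its row sums are $(\Sig^2)_{jj}/\|\Sig\|\le1$. \qed

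\section{Proof of Theorem \ref{thm:prune} (pruned groups)}
\label{app:prune}

Write $\Sig=\Sig^*$. We first show that the noise on a large group is spread over many directions.

\begin{lem}\label{lem:noise}
Let $E$ be a symmetric set of off-diagonal entries, and let $\Gamma$ be the covariance operator of $(\X\X^T)_E$. Then $\tr\Gamma\lesssim|E|$ and $\|\Gamma\|_F^2\lesssim|E|^{5/3}\|\Sig\|_F^{2/3}$.
\end{lem}
\begin{proof}
The trace bound follows from bounded fourth moments. Let $\X'$ be an independent copy of $\X$, and put $W_j=X_jX_j'$ and $h=\sum_{jk\in E}W_jW_k$. The uncentered second-moment operator dominates $\Gamma$ and has squared Frobenius norm $\E h^2$. Hence $\|\Gamma\|_F^2\le\E h^2$.

Number the variables so that $r_j^2=\sum_k\Sig_{jk}^2$ is nonincreasing, and let $I_j=\{k>j:jk\in E\}$. Since $\E W_kW_{k'}=\Sig_{kk'}^2$, we have $\E(\sum_{k\in I_j}W_k)^2\le|I_j|r_j^2$. Two applications of Cauchy--Schwarz give
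$$
\E|h|\le2\sum_j|I_j|^{1/2}r_j\le2|E|^{1/2}\|\Sig\|_F.
$$
Bounded eighth moments give $\E h^4\lesssim|E|^4$. Finally, $\E h^2\le(\E|h|)^{2/3}(\E h^4)^{1/3}$.
\end{proof}

We may assume $B^*<p$. For an index $m$, put $s=f_m+n\|\Sig^-_{U_m^c}\|_F^2$. If $m$ is the first index with $f_m\ge\theta_n(B^*)$, then $b_m\ge B^*$, and Lemma \ref{lem:prune} gives $s\le3f_m\le6\theta_n(B^*)$. The same argument applies to $\nu_n$, so we can fix $m$ with $s\le6s^*$. Also,
\begin{equation}
\|\Sig\|_F^2\le p+|U_m|+s/n\le10s.\label{eq:frob}
\end{equation}

\paragraph{Part (a).} Fix a group $E=E_l$, and put $f=f_l$, $a=\|\Sig_E\|_F^2$ and $\epsilon=\|\Gamma\|_F^2/f^2$. By Lemma \ref{lem:noise} and \eqref{eq:frob}, $\epsilon\lesssim\min\{1,(s/f)^{1/3}\}$. Each of the five inner products $T$ has mean $a$ and
$$
\var T=\frac{20}n\langle\Sig_E,\Gamma\Sig_E\rangle+\frac{100}{n^2}\|\Gamma\|_F^2\lesssim\frac{af}n+\frac{\epsilon f^2}{n^2}.
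$$
The risk on the group is
$$
\rho_l=\E\big[\|(\S-\Sig)_E\|_F^2\,1\{\text{kept}\}\big]+a\,\P(\text{dropped}).
$$
The first term is $\lesssim f/n$. So is the second: this is immediate if $a\le4f/n$, and otherwise Chebyshev's inequality gives $\P(\text{dropped})\lesssim f/(na)$. Thus $\rho_l\lesssim f/n$.

If $a\le f/n$, each inner product exceeds $2f/n$ with probability $\pi\lesssim na/f+\epsilon$. Write $\S$ as the average over the five pairs of folds, and use convexity of the squared norm. Each pair is independent of the other four votes, so the first term of $\rho_l$ is $\lesssim\pi^4f/n\lesssim a+\epsilon^4f/n$. In all cases, therefore,
$$
\rho_l\lesssim\min\Big\{\frac{f_l}n,\ \|\Sig_{E_l}\|_F^2+\frac sn\Big(\frac s{f_l}\Big)^{1/3}\Big\}.
$$
Sum the first bound over $f_l\le s$ and the second over $f_l>s$. The latter groups lie outside $U_m$, so both sums are $\lesssim s/n$. Off-diagonal entries in no group contribute at most $s/n$, and the diagonal contributes $\lesssim p/n$.

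\paragraph{Part (b).} By Bernstein's inequality and Assumption \ref{ass:dim}, with the stated probability all entries of all $\S^{(r)}-\Sig$ are $O(\sqrt{L/n})$. Put $\delta_l^2=\lambda f_l/n$. For large $x$, this event implies $\|(\S^{(r)}-\Sig)_{E_l}\|_F\le\delta_l/4$ for all $r$ and $l$. A group is then dropped if $\|\Sig_{E_l}\|_F\le\delta_l$ and kept if $\|\Sig_{E_l}\|_F\ge2\delta_l$. Its loss is at most $4\min\{\delta_l^2,\|\Sig_{E_l}\|_F^2\}$. Use the first bound for $l\le m$ and the second for $l>m$. Including the remaining entries, the total is $\lesssim\lambda s/n$. \qed

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:sharp} (lower bounds)}
\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}}

We use Assouad's argument in the following form. Suppose that models are indexed by at least three quarters of the points of a sign cube, and that the sample laws at neighboring points are within total variation $1/2$. Suppose also that for each of $N$ entries there is a sign whose flip changes that entry by at least $\delta$. Then the minimax risk is at least $N\delta^2/16$. Indeed, for a given entry, at least half of the cube consists of available pairs differing in its sign, and the two risks for that entry in each pair sum to at least $\delta^2/4$.

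\paragraph{The bound by $\beta_n$.} Take a configuration from Definition \ref{def:psi} and remove empty or unused sets. Let $\mathbf J_{aa'}=\epsilon\sigma_{aa'}$ on $\mathcal R$ and zero elsewhere, with signs $\sigma_{aa'}$ and $\epsilon=c/\sqrt n$.

Theorem 1.1 of \citet{BvH} and the contraction principle imply the following: a symmetric matrix of dimension at most $2p$, with at most $n$ independent random signs per row and zeros elsewhere, has expected norm $O(\sqrt n+\sqrt{\log2p})$. Apply this to the symmetric dilation of $\mathbf J/\epsilon$. For small $c$, we get $\|\mathbf J\|\le1/2$ on three quarters of the cube.

For these signs, let $Z$ and $Z'$ be jointly Gaussian standard vectors with cross-covariance $\mathbf J$, and set
$$
X_j=3^{-1/2}\Big(\sum_aZ_a1\{j\in C_a\}+\sum_{a'}Z'_{a'}1\{j\in C'_{a'}\}\Big).
$$
The covariance of $\X$ lies in $\cC_B$. Flipping $\sigma_{aa'}$ changes each entry of $C_a\times C'_{a'}$ by at least $2\epsilon/3$, and these rectangles are disjoint. The covariance of $(Z,Z')$ has spectrum in $[1/2,3/2]$, so neighboring sample laws have Kullback--Leibler divergence $O(n\epsilon^2)$. For small $c$, Pinsker's inequality and Assouad's argument give $R_n(B)\gtrsim\beta_n/n$.

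If both families consist of all singletons, the covariance is $(2I+\mathbf J+\mathbf J^T)/3$, which has norm at most one. We may take $\mathcal R$ to be the diagonal or a subset of $g_B$ of size $\nu_n(B)-p$. This proves the bounded-spectrum claim and shows that $\beta_n\ge\nu_n(B)/2$.

\paragraph{The bound by $\phi_n$.} Put $\epsilon=1/(4\sqrt n)$ and $\mathbf W_{ja}=1\{j\in C_a\}+\epsilon\sigma_{ja}1\{j\in K_a\}$. Let $\X=(\mathbf WZ+\xi)/\sqrt3$, where $Z$ and $\xi$ are independent standard Gaussian vectors. Rows of $\mathbf W$ have norm at most $5/4$, and columns are supported on cliques, so the covariance lies in $\cC_B$. Flipping $\sigma_{ja}$ changes entry $jk$ by at least $\epsilon/3$ for every $k\in C_a$. Even if $Z$ is observed, the divergence between neighbors is $2n\epsilon^2=1/8$. Hence $R_n(B)\gtrsim\phi_n/n$. \qed

\subsection{Proof of Corollary \ref{cor:sharp}}

The upper bound is Theorem \ref{thm:prune}(a). For the lower bound we need two facts. First, if the vertices of $I$ are pairwise more than $B$ apart, then testing $\mathbf W\succeq yy^T$ on the indicator of $I$ gives
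\begin{equation}
\sum_{k\in I}y_k\le1\qquad\text{for }y\in\mathcal T_B.\label{eq:bessel}
\end{equation}
Second, partition the vertices by repeatedly removing a largest remaining clique, and let $c(j)$ be the size of the part containing $j$. Then
\begin{equation}
\sum_jc(j)\le\beta_n,\qquad\text{and each clique has at most $u$ vertices with }c(j)\le u.\label{eq:greedy}
\end{equation}
For the first claim, pair each part with itself. For the second, note that all the vertices in question were available when the first of them was removed.

(i) The matrix equal to $1/(\chi n)$ on $g_B$ shows that $p+|g_B|\le\chi\nu_n(B)\le2\chi\beta_n$.

(ii) By \eqref{eq:greedy}, at most $\chi c(j)$ vertices $k$ within distance $B$ of $j$ have $c(k)\le c(j)$. Hence $p+|g_B|\le2\chi\beta_n$.

(iii) By \eqref{eq:bessel}, $\mathbf Y_{g_B}/\chi$ has row sums at most one for each $\mathbf Y$ in \eqref{eq:theta}. Hence $\theta_n(B)\le\chi\nu_n(B)\le2\chi\beta_n$.

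(iv) Root each tree. The vertices within distance $B$ of $k$ and no deeper than $k$ form a clique. To see this, take two of them, $j$ and $j'$, labeled so that the last common ancestor $u$ of $j$ and $k$ is at least as deep as that of $j'$ and $k$. Then $d(j,j')\le d(k,u)+d(u,j')=d(k,j')\le B$.

It follows that each depth splits into cliques $C_a$ that are more than $B$ apart. Moreover, a shallower vertex within distance $B$ of one member of $C_a$ is within distance $B$ of all. Let each $j$ select the $n$ largest deeper classes within distance $B$, or all of them if there are fewer, and let $m_j$ be their total size. Taking $K_a$ to be the vertices that select $C_a$ gives $\sum_jm_j\le\phi_n$.

The eligible classes that $j$ does not select have size at most $m_j/n$ and occupy at most $B$ depths. At each depth, $\sum_a\max_{k\in C_a}\mathbf Y_{jk}\le1$ by \eqref{eq:bessel}. Deeper vertices therefore contribute at most $(B+1)m_j$ to row $j$ of \eqref{eq:theta}. Thus
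$$
\theta_n(B)\le\sum_a|C_a|^2+2(B+1)\sum_jm_j\le(2B+3)\psi_n(B).
$$
In each case, Theorem \ref{thm:lower} completes the proof. \qed

\section{Proof of Theorem \ref{thm:girth} (graphs without short cycles)}
\label{app:girth}

Write $B=B^*<p$ and $b=\lfloor B/2\rfloor$. The girth condition has three consequences:
\begin{itemize}
\item A nonbacktracking walk of length at most $B$ is the unique shortest path between its ends.
\item The ends of a nonbacktracking walk with length in $(B,2B]$ are more than $B$ apart.
\item A closed walk of length at most $3B$ lifts to a closed walk in the universal covering tree.
\end{itemize}
In this appendix a {\em ball} has radius $b$, and so is a clique. A {\em sphere} is a pair $\alpha=(u,i)$ with $0\le i\le b$, and its vertex set is $O_\alpha=\{k:d(u,k)=i\}$. When $d(v,u)+i\le B$, the part of the sphere facing away from $v$ is
$$
O_i(u|v)=\{k:\ d(u,k)=i,\ d(v,k)=d(v,u)+i\}.
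$$
We first distribute the variance of $\Sig^*$ among spheres. We then set thresholds that decide which spheres matter, and use them to construct a good linear map.

\subsection{Distributing variance among spheres}

\begin{lem}\label{lem:latent}
Let $\Lambda=2(b+1)^2(2B+1)^2$. There are matrices $\N_\alpha\succeq0$, supported on $O_\alpha\times O_\alpha$, with $\sum_\alpha\N_\alpha(k,k)\le\Lambda$ for all $k$, such that
\begin{equation}
\Sig^*[O_m(w|v)]\ \preceq\ \M_m(w|v):=\sum_{i=0}^m\ \sum_{u\in O_{m-i}(w|v)}\N_{(u,i)}[O_i(u|v)]\label{eq:latent}
\end{equation}
whenever $m\le b$ and $d(v,w)+m\le B$.
\end{lem}

The truncation in Step 1 below is a standard construction on trees \citep[cf.][]{BP}. The splitting in Step 3 is the idea behind Haagerup's inequality \citep{Haa,Buc}.

\begin{proof}
We may assume that $G$ is connected. Consider bounded operators on $\ell^2$ of the covering tree that are invariant under deck transformations. They are closed under bounded functional calculus and carry the trace $\Tr T=\sum_jT(\bar j,\bar j)$, where $\bar j$ is any lift of $j$.

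A $B$-banded matrix $H$ lifts to such an operator $\bar H$: copy its entries to pairs at tree distance at most $B$, and put zero elsewhere. Every invariant $B$-banded operator arises this way. Since short closed walks lift to closed walks,
\begin{equation}
\Tr(\bar H_1\bar H_2\bar H_3)=\tr(H_1H_2H_3)\qquad\text{for $B$-banded }H_1,H_2,H_3.\label{eq:three}
\end{equation}

{\em Step 1: if $H\succeq0$ is $B$-banded, then $\Tr|\bar H|\le(2B+1)^2\tr H$.} Orient the tree toward an end, attaching an infinite ray if necessary, and let $\pi$ be the parent map. For tree vertices $y$ and $y'$,
$$
1\{d(y,y')\le B\}=\sum_{i,i'\ge0:\ i+i'\in\{B-1,B\}}1\{\pi^iy=\pi^{i'}y'\}.
$$
Entrywise multiplication by one summand retains blocks with disjoint rows and disjoint columns, so it does not increase the operator norm. Truncation to distance $B$ therefore increases the norm by a factor of at most $2B+1$.

Let $\bar V$ be the truncation of $\operatorname{sign}(\bar H)$, and let $V$ be the corresponding symmetric matrix on $G$. By \eqref{eq:three} and Cauchy--Schwarz,
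\begin{align*}
(\Tr|\bar H|)^2=\{\tr(HV)\}^2&\le\tr H\cdot\tr(HV^2)\\
&=\tr H\cdot\Tr(\bar H\bar V^2)\le(2B+1)^2\tr H\cdot\Tr|\bar H|.
\end{align*}

{\em Step 2: a positive majorant with bounded diagonal.} Let $\mathcal Z$ be the convex set of invariant $Z$ with $Z\succeq0$ and $Z\succeq\bar\Sig^*$. For $W=\diag(w)$ with $w>0$, apply Step 1 to $H=W^{1/2}\Sig^*W^{1/2}$. Then $Z=\bar W^{-1/2}|\bar H|\bar W^{-1/2}$ lies in $\mathcal Z$ and satisfies
$$
\sum_jw_jZ(\bar j,\bar j)\le(2B+1)^2\sum_jw_j.
$$
Consequently some $Z\in\mathcal Z$ has all diagonal entries below $2(2B+1)^2$. Otherwise, separation in $\real^p$ would give a nonzero $w\ge0$ with $\sum_jw_jZ(\bar j,\bar j)\ge2(2B+1)^2\sum_jw_j$ throughout $\mathcal Z$. Increasing each $w_j$ slightly would contradict the display.

{\em Step 3: splitting by direction.} For this $Z$, write $Z=\sum_oz_oz_o^T$, where $z_o=Z^{1/2}e_o$ and $o$ ranges over the tree. Let $z_{o,u,i}$ be $z_o$ restricted to those $k$ for which $d(u,k)=i$ and $u$ lies on the path $[k,o]$. Set
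$$
\N_{(u,i)}=(b+1)\sum_oz_{o,u,i}z_{o,u,i}^T.
$$
By invariance, this defines a matrix on $G$ that does not depend on the lift of $u$. For given $k$, $o$ and $i$, at most one $u$ contributes. Hence $\sum_\alpha\N_\alpha(k,k)\le(b+1)^2Z(\bar k,\bar k)\le\Lambda$.

Lift $A=O_m(w|v)$ to the tree. Its diameter is at most $B$, so $\Sig^*[A]\preceq Z[A]$. For fixed $o$, classify $k\in A$ by the last vertex $u$ shared by $[w,k]$ and $[w,o]$. There are at most $m+1$ classes. The restriction of $z_o$ to the class of $u\in O_{m-i}(w|v)$ equals the restriction of $z_{o,u,i}$ to $O_i(u|v)$. Apply $(\sum_{i=0}^my_i)(\sum_{i=0}^my_i)^T\preceq(m+1)\sum_iy_iy_i^T$ to these pieces, and sum over $o$ to obtain \eqref{eq:latent}.
\end{proof}

Define the {\em mass} of a sphere as $\mu_\alpha=\tr(\N_\alpha)/\Lambda$, and discard spheres of mass zero. Assigning each vertex $k$ to $\alpha$ with probability $\N_\alpha(k,k)/\Lambda$ shows that
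\begin{equation}
\mu_\alpha=\E|C_\alpha|\qquad\text{for some random disjoint sets }C_\alpha\subseteq O_\alpha.\label{eq:round}
\end{equation}

\subsection{Choosing thresholds}

Given positive numbers $\tau_1,\ldots,\tau_p$, put $\tau_\alpha=\min_{k\in O_\alpha}\tau_k$. Call them {\em admissible} if they take $O(L)$ distinct values and satisfy:
\begin{enumerate}[(T1)]
\item For each $t>0$, every ball has at most $nt$ vertices with $\tau_j\le t$.
\item If $K$ is a ball and $K\cup O_\alpha$ is a clique, then $K$ has at most $n\tau_\alpha$ vertices with $\tau_j<\mu_\alpha$.
\end{enumerate}
Spheres $(u,i)$ and $(u',i')$ are {\em compatible} if $i+d(u,u')+i'\le B$, in which case their union is a clique. Let
$$
\Xi=\sum\mu_\alpha\mu_{\alpha'}\,1\{\mu_\alpha>\tau_{\alpha'},\ \mu_{\alpha'}>\tau_\alpha\},
$$
where the sum is over compatible ordered pairs.

\begin{prop}\label{prop:risk}
Under the conditions of Theorem \ref{thm:girth}, any admissible thresholds satisfy
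$$
\E\|\tSig-\Sig^*\|_F^2\lesssim(B+1)^9L^2\Big(\sum_j\tau_j+\frac\Xi n\Big).
$$
\end{prop}

We prove this in the next two subsections. Theorem \ref{thm:girth} then follows from the next lemma.

\begin{lem}
There are admissible thresholds with $\sum_j\tau_j\lesssim\psi_n(B)/n$ and $\Xi\le\psi_n(B)$.
\end{lem}
\begin{proof}
We make two greedy selections.

First, scan the compatible ordered pairs in decreasing order of $\mu_\alpha\mu_{\alpha'}$. Add $(\alpha,\alpha')$ to $\mathcal R$ unless $\alpha$ already occurs $n$ times on the left or $\alpha'$ already occurs $n$ times on the right. Put
$$
\eta_\alpha=\frac1n\sum_{\alpha':(\alpha,\alpha')\in\mathcal R}\mu_{\alpha'},\qquad
\eta'_{\alpha'}=\frac1n\sum_{\alpha:(\alpha,\alpha')\in\mathcal R}\mu_\alpha.
$$
A rejected pair has $\mu_{\alpha'}\le\eta_\alpha$ or $\mu_\alpha\le\eta'_{\alpha'}$.

Second, scan the spheres in decreasing order of mass. A vertex is available if it lies in fewer than $n$ of the sets chosen so far. Choose $K_\alpha$ to be a largest set of available vertices for which $K_\alpha\cup O_\alpha$ is a clique.

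With $c(j)$ as in \eqref{eq:greedy}, let $\tau_j$ be the result of rounding
\begin{equation}
\frac{c(j)}n+\frac1n\sum_{\alpha:j\in K_\alpha}\mu_\alpha+\max_{\alpha:j\in O_\alpha}\Big(\eta_\alpha+\eta_\alpha'+\frac{|K_\alpha|}n\Big)\label{eq:tau}
\end{equation}
up to a power of two; an empty maximum is zero. Then (T1) follows from \eqref{eq:greedy}. A vertex with $\tau_j<\mu_\alpha$ was available when $\alpha$ was scanned, so the count in (T2) is at most $|K_\alpha|\le n\tau_\alpha$. Every pair counted in $\Xi$ lies in $\mathcal R$, so two independent copies of \eqref{eq:round} give $\Xi\le\beta_n$.

Summed over $j$, the first two terms of \eqref{eq:tau} are at most $\beta_n/n$ and $\phi_n/n$, by \eqref{eq:greedy} and \eqref{eq:round}. For the third term, assign each $j$ to a maximizing sphere. This produces disjoint sets $C_\alpha\subseteq O_\alpha$, and by \eqref{eq:round} again,
$$
\sum_\alpha|C_\alpha|(\eta_\alpha+\eta'_\alpha+|K_\alpha|/n)\le(2\beta_n+\phi_n)/n.
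$$
Finally, $1/n\le\tau_j\lesssim p^2/n$, so there are $O(L)$ distinct values.
\end{proof}

\subsection{Constructing a linear map}
\label{app:map}

We construct a single $\Phi$, depending on $\Sig^*$, such that $r(\Phi,P)$ obeys the bound in Proposition \ref{prop:risk} for every law $P$ satisfying Assumption \ref{ass:joint} whose covariance $\Sig\in\cC_B$ has
\begin{equation}
\Sig[A]\preceq C\{\Sig^*[A]+(|A|L/n)I\}\qquad\text{for all }A.\label{eq:dom}
\end{equation}

Two facts are used repeatedly. First, suppose $0\preceq H\preceq\eta I+\N$ with $\N\succeq0$, and let $Q$ project onto the eigenspaces of $H$ with eigenvalues above $2\eta$. Then
\begin{equation}
\tr(QH)\le2\tr\N,\qquad\rank Q\le\tr(\N)/\eta,\qquad\|(I-Q)H(I-Q)\|\le2\eta,\label{eq:spec}
\end{equation}
because $2\eta\rank Q\le\tr(QH)\le\eta\rank Q+\tr\N$. Second, Assumption \ref{ass:joint} and Minkowski's inequality give
\begin{equation}
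(\E_P\|Q\X\|^4)^{1/2}\lesssim\tr(Q\Sig)\qquad\text{for every orthogonal projection }Q.\label{eq:four}
\end{equation}

Let $\Phi$ zero the entries at distance greater than $B$ and keep those at distance at most $b$. By (T1), there are at most $2n\sum_j\tau_j$ of the latter, so they contribute $\lesssim\sum_j\tau_j$ to $r(\Phi,P)$.

Put $V_t=\{j:\tau_j=t\}$. The remaining entries split into the sets
$$
\mathcal E=\{jk\in V_s\times V_t:\ d(j,k)=\ell\},\qquad b<\ell\le B.
$$
We define $\Phi$ separately on each. By transposition it suffices to treat $s\ge t$. Put $a=\ell-b-1$ and $\Lambda_1=(b+1)\Lambda$, and note that $0\le a\le b$ and $\ell-2a\ge1$.

\paragraph{Rectangles.} On the path from $j$ to $k$, let $v$ be at distance $a$ from $j$ and let $w$ be at distance $a$ from $k$. Since $d(v,w)\ge1$, grouping entries by $(v,w)$ partitions $\mathcal E$ into rectangles $A\times A'$, where
$$
A=O_a(v|w)\cap V_s,\qquad A'=O_a(w|v)\cap V_t.
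$$
Let $\M_{A'}=\M_a(w|v)[A']$, and write $\mu_\alpha^{(t)}=\Lambda^{-1}\sum_{k\in V_t}\N_\alpha(k,k)$. Let $m_{A'}$ be the sum of $\mu_\alpha^{(t)}$ over the spheres in $\M_a(w|v)$ with $\mu_\alpha>s$.

In \eqref{eq:latent}, terms of the same radius have disjoint supports. The terms of mass at most $s$ therefore sum to a matrix of norm at most $\Lambda_1s$. Applying \eqref{eq:spec} gives a projection $Q_{A'}$ with
$$
\tr(Q_{A'}\M_{A'})\le2\Lambda m_{A'},\quad\rank Q_{A'}\le m_{A'}/s,\quad\|(I-Q_{A'})\M_{A'}(I-Q_{A'})\|\le2\Lambda_1s.
$$
Define $\M_A$, $m_A$ and $Q_A$ symmetrically, exchanging $v$ with $w$ and $s$ with $t$. Call the rectangle {\em active} if $m_{A'}>0$. On inactive rectangles, $Q_{A'}=0$.

\paragraph{Rows.} For $j\in V_s$, let $I_j=\{k:jk\in\mathcal E\}$. This is the union of the sets $O_b(y|j)\cap V_t$ over $y$ with $d(j,y)=\ell-b$. Vertices in different sets are joined by a nonbacktracking walk of length between $2b+2$ and $2\ell$, so they are uncorrelated. By (T1), each set has at most $nt\le ns$ vertices. Applying \eqref{eq:dom} and \eqref{eq:latent} to each block gives
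\begin{equation}
\Sig[I_j]\preceq C(\M_j+sLI),\qquad\M_j=\sum_y\M_b(y|j)[I_j].\label{eq:row}
\end{equation}

The terms of $\M_j$ with radius at most $a$ form $\bigoplus\M_{A'}$, over the rectangles meeting row $j$. Let $Q_j=\bigoplus Q_{A'}$. Every other term has radius $i>a$, so its center is at distance $\ell-i\le b$ from $j$. Let $h_j$ be the total mass of the spheres with center within distance $b$ of $j$ and mass greater than $\tau_j$. Then
$$
(I-Q_j)\M_j(I-Q_j)\preceq3\Lambda_1sI+\N,\qquad\N\succeq0,\quad\tr\N\le\Lambda h_j.
$$
Apply \eqref{eq:spec} to the left side. The resulting projection $P_j$ is orthogonal to $Q_j$. Put $\Pi_j=I-Q_j-P_j$. The vector $\sigma_j=(\Sig_{jk})_{k\in I_j}$ satisfies $\sigma_j\sigma_j^T\preceq\Sig[I_j]$, so \eqref{eq:row} yields
\begin{equation}
\|\Pi_j\sigma_j\|^2\lesssim(\Lambda_1+L)\tau_j,\qquad\tr(P_j\Sig[I_j])\lesssim(\Lambda+L)h_j.\label{eq:oneside}
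\end{equation}
Applying (T2) to the ball concentric with each sphere, and then using \eqref{eq:round}, gives
\begin{equation}
\sum_jh_j\le n\sum_\alpha\mu_\alpha\tau_\alpha\le n\sum_k\tau_k.\label{eq:h}
\end{equation}

\paragraph{Columns.} For $k\in V_t$, consider only the rows $j$ for which $jk$ lies in an active rectangle. Column $k$ splits into uncorrelated blocks $O_b(y|k)\cap V_s$, where $d(k,y)=a+1$. Within a block, $w$ is the neighbor of $y$ toward $k$, and $\M_a(w|v)=\M_a(w|y)$. Each block is therefore wholly active or wholly inactive.

For an active block, some sphere $\alpha$ in $\M_a(w|y)$ has $\mu_\alpha>s$ and meets $V_t$, so that $\tau_\alpha\le t$. All of $O_\alpha$ is within distance $a+1$ of $y$. Since $a+1+b=\ell\le B$, its union with the ball around $y$ is a clique. By (T2), the block has at most $nt$ vertices.

Thus \eqref{eq:row} holds for the active part of column $k$, with $t$ in place of $s$. Repeating the row construction gives projections $Q_k'=\bigoplus Q_A$, $P_k'$ and $\Pi_k'$ that satisfy \eqref{eq:oneside} with $\tau_k$ and $h_k$.

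\paragraph{Combining the two sides.} On arrays indexed by $\mathcal E$, let $\mathsf Q,\mathsf P,\mathsf\Pi$ apply $Q_j,P_j,\Pi_j$ to the rows. Let $\mathsf Q',\mathsf P',\mathsf\Pi'$ zero the inactive rectangles and apply $Q_k',P_k',\Pi_k'$ to the columns. All six maps are orthogonal projections. Since $\mathsf Q$ vanishes on inactive rectangles, the map
$$
\Phi=\mathsf P+\mathsf Q\mathsf P'+\mathsf Q\mathsf Q'\qquad\text{satisfies}\qquad I-\Phi=\mathsf\Pi+\mathsf Q\mathsf\Pi'.
$$
Fix $\ell$ and sum over $s\ge t$. Each vertex occurs for $O(L)$ pairs $(s,t)$. By \eqref{eq:four}, \eqref{eq:oneside} and \eqref{eq:h}, the bias and the noise through $\mathsf P$ and $\mathsf Q\mathsf P'$ contribute $\lesssim(\Lambda_1+L)L\sum_j\tau_j$ to $r(\Phi,P)$.

On an active rectangle, $\mathsf Q\mathsf Q'(\X\X^T)=(Q_A\X_A)(Q_{A'}\X_{A'})^T$. Here $|A|\le nt$ and $|A'|\le ns$. By Cauchy--Schwarz, \eqref{eq:four}, \eqref{eq:dom} and \eqref{eq:latent}, its expected squared norm is
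$$
\lesssim\tr(Q_A\Sig[A])\,\tr(Q_{A'}\Sig[A'])\lesssim(\Lambda+L)^2m_Am_{A'}.
$$
Expand $m_Am_{A'}$ into terms $\mu_\alpha^{(s)}\mu_{\alpha'}^{(t)}$. The path between the centers of $\alpha$ and $\alpha'$ passes through $v$ and $w$, and its length is $\ell$ minus the two radii. The pair is therefore compatible, and it determines $(v,w)$. A nonzero term also has $\tau_\alpha\le s<\mu_{\alpha'}$ and $\tau_{\alpha'}\le t<\mu_\alpha$. Hence $\sum m_Am_{A'}\le\Xi$, where the sum is over rectangles and $(s,t)$.

Summing over $\ell$, and using $\Lambda\lesssim(B+1)^4$, gives the required bound on $r(\Phi,P)$.

\subsection{Proof of Proposition \ref{prop:risk}}

We first record that
\begin{equation}
\|\Sig\|_F^2\le2(B+1)n\sum_j\tau_j\qquad\text{for every }\Sig\in\cC_B.\label{eq:diam}
\end{equation}
Indeed, the set $I=\{k:d(j,k)=\ell,\ \tau_k\le\tau_j\}$ splits as above into uncorrelated subsets of balls, with a single subset if $\ell\le b$. By (T1), $\sum_{k\in I}\Sig_{jk}^2\le\|\Sig[I]\|\le n\tau_j$. Sum over $j$ and $\ell$, and use symmetry.

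Next we need a restricted eigenvalue bound of the kind proved by \citet{RWY}. We derive it from the matrix deviation inequality of \citet{LMPV}. That result states that if $\mathbf A$ has $m$ independent isotropic rows of sub-Gaussian norm at most $\kappa$, and $T$ is a subset of the unit ball, then with probability at least $1-2e^{-u^2}$,
$$
\sup_{y\in T}\big|\|\mathbf Ay\|-\sqrt m\|y\|\big|\le C\Big(\E\sup_{y\in T}|g^Ty|+u\Big),
$$
where $g$ is standard Gaussian. Apply it to the first third of the data, whitened on the range of $\Sig^*$, with
$$
T=\{\Sig^{*1/2}v:\ \|\Sig^{*1/2}v\|+\delta\|v\|_1\le1\},\qquad\delta=C\sqrt{L/n},\qquad u=c\sqrt n.
$$
The Gaussian supremum is at most $\sqrt{2\log2p}/\delta$. By homogeneity, with probability at least $1-2e^{-c^2n}$,
$$
\big|(v^T\S'v)^{1/2}-(v^T\Sig^*v)^{1/2}\big|\le\tfrac12\big\{(v^T\Sig^*v)^{1/2}+\delta\|v\|_1\big\}\qquad\text{for all }v.
$$
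For $v$ supported on $A$, we have $\|v\|_1^2\le|A|\|v\|^2$. On this event, and for large $x$, it follows that $\Sig^*\in\hat\cC_B$ and that every member of $\hat\cC_B$ satisfies \eqref{eq:dom}.

Compare $\hat\Phi_B$ with the map of Appendix \ref{app:map}. Since $\S''$ is independent of $\S'$, the conditional risk of $\tSig_B$ obeys the claimed bound. The tolerance $1/n$ is absorbed because (T1) forces $\tau_j\ge1/n$. By \eqref{eq:diam}, the complementary event contributes $\lesssim(B+1)\sum_j\tau_j$.

It remains to account for the choice of bandwidth. Condition on the first two thirds of the data. Let $\zeta$ be the maximum of $|\langle\S'''-\Sig^*,\mathbf U\rangle|$ over the at most $p$ nonzero differences $\tSig_{B'}-\tSig_B$, scaled so that $\|\mathbf U\|_F=1$. The selection rule implies
$$
\|\tSig-\Sig^*\|_F\le\|\tSig_B-\Sig^*\|_F+2\zeta.
$$
The form $\X^T\mathbf U\X$ is a weighted sum of squares of unit-variance linear forms. The absolute weights sum to the nuclear norm of $\Sig^{*1/2}\mathbf U\Sig^{*1/2}$, which is at most $\|\Sig^*\|_F$ by H\"older's inequality. Its sub-exponential norm is therefore $\lesssim\|\Sig^*\|_F$. Bernstein's inequality and a union bound give $\E\zeta^2\lesssim\|\Sig^*\|_F^2(L/n+L^2/n^2)$, and \eqref{eq:diam} completes the proof. \qed

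\section{Proof of Theorem \ref{thm:ram} (Ramanujan graphs)}
\label{app:ram}

Let $b=\lfloor B/2\rfloor$. For $i\le B$, all balls of radius $i$ have the same size $\omega_i\in[q^i,3q^i]$.

\paragraph{Upper bound.} The constant thresholds $\tau=3q^b/n+(D/n)^{1/3}$ are admissible. For $r\le B$, let $T_r$ be the indicator matrix of the pairs at distance $r$. It counts nonbacktracking walks, so for $r\ge1$,
$$
T_r=q^{r/2}(\mathcal U_r-q^{-1}\mathcal U_{r-2})\big(T_1/(2\sqrt q)\big),
$$
where $\mathcal U_r$ is the Chebyshev polynomial of the second kind and $\mathcal U_{-1}=0$. There are at most two trivial eigenvectors. Their entries are $\pm p^{-1/2}$, and their eigenvalues under $T_r$ are at most $2q^r$ in modulus. All other eigenvalues are at most $2(r+1)q^{r/2}$ in modulus.

The vector $\mu_i=(\mu_{(u,i)})_u$ satisfies $\|\mu_i\|_1\le p$ and $\|\mu_i\|_\infty\le2q^i$. Hence
$$
\mu_i^TT_r\mu_{i'}\le4pq^r+4(r+1)p\,q^{(i+r+i')/2}.
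$$
Pairs counted in $\Xi$ have $i+r+i'\le B$ and $2q^i,2q^{i'}>\tau$, so $q^r\le4D/\tau^2$. Therefore $\Xi\lesssim(B+1)^4p(D/\tau^2+\sqrt D)$, and Proposition \ref{prop:risk} gives the upper bound.

\paragraph{Lower bound.} Applying \eqref{eq:greedy} to balls of radius $b$ gives $2\beta_n\ge p\omega_b\ge p\sqrt{D/q}$.

Next choose $i$ with $q^i\le(D/n)^{1/3}<q^{i+1}$, and put $r=B-2i\ge0$ and $N=\lceil p/(8\omega_i)\rceil$. Draw vertices $u_1,\ldots,u_N$ and $u_1',\ldots,u_N'$ independently and uniformly. Let $C_a$ contain the vertices within distance $i$ of $u_a$ and of no other unprimed center, and define $C'_{a'}$ likewise. When $d(u_a,u'_{a'})\le r$, link $a$ to $a'$ independently with probability $\pi=\min\{1,n\omega_i/\omega_r\}$. Let $\mathcal R$ contain the links whose two ends each have at most $n$ links. This is a configuration for $\beta_n$.

Condition on $u_a$, $u'_{a'}$ and the presence of their link. Fix $j$ and $k$ within distance $i$ of these respective centers. Consider four events: $j\notin C_a$; $k\notin C'_{a'}$; $a$ has at least $n$ other links; $a'$ has at least $n$ other links. Each has probability at most $1/8$ by Markov's inequality. Thus
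$$
\beta_n\ge\frac12N^2\,\frac{\pi\omega_r}p\,\omega_i^2\ge\frac p{128}\min\{\omega_r,n\omega_i\}\ge\frac{pn}{128q}(D/n)^{1/3}.
$$
Theorem \ref{thm:lower} now gives the lower bound.

\paragraph{Entrywise shrinkers.} Let $m=\min\{\lfloor\sqrt n\rfloor,q^b\}\ge\frac12\sqrt{n/q}$. Select each vertex as a center independently with probability $m/(8\omega_b)$. For each center $u$, form $C_u$ from its ball of radius $b$ by removing the vertices that lie within distance $b$ of more than $m$ centers. Let $\Sig$ be $m^{-1}\sum_u1_{C_u}1_{C_u}^T$ with its diagonal raised to one. Then $\Sig\in\cC_B$.

There are at least $pq^{2b}$ ordered pairs at distance $2b$. Given that the midpoint of such a pair is a center, both ends survive with probability at least $3/4$. Some realization therefore has at least $mpq^b/32$ off-diagonal entries with $\Sig_{jk}\ge1/m\ge n^{-1/2}$.

For such an entry, put $Y=\sqrt n(\Sig_{jk}-\S_{jk})$. An entrywise shrinker has $\hSig_{jk}\le\max\{0,\S_{jk}\}$, so $\Sig_{jk}-\hSig_{jk}\ge n^{-1/2}\min\{1,Y\}$. For Gaussian data, $\E Y=0$, $\E Y^2\ge1$ and $\E Y^4\le C$. Hence $\E Y_+=\E|Y|/2\ge c$, and the Paley--Zygmund inequality gives $\P(Y\ge c')\ge c'$. Each of these entries thus has risk $\gtrsim1/n$, and the total is $\gtrsim mpq^b/n\gtrsim q^{-1}p\sqrt{D/n}$. \qed

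\end{document}
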